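# Local Convergence of Order $(1+\sqrt5)/2$ for a Tensor Method at 2-Regular Roots of Any Rank Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Frank and Schnabel proved that a tensor method using one function and one Jacobian evaluation per iteration converges with three-step Q-order $\frac32$, provided that the Jacobian at the root has rank deficiency one and a second order regularity condition holds. We analyze a tensor method with the same evaluation cost whose model also matches the previous Jacobian. The rank deficiency $m\ge1$ is arbitrary, and the function $F$ is assumed to be 2-regular in at least one null direction. Given $m$ and a generic auxiliary vector, the method converges from every sufficiently close starting point. If $F'''$ is Lipschitz continuous, its one-step Q-order is $\varphi=(1+\sqrt5)/2$. If only $F''$ is Lipschitz continuous, a variant has one-step Q-order $\frac32$. We also prove that no deterministic method that evaluates $F$ and $F'$ at one point per iteration can guarantee an order above $\varphi$ for all dimensions and rank deficiencies, whatever finite number of derivatives is assumed.

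## 1 Introduction

We consider the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n,\ \text{ find } x^* \text{ with } F(x^*)=0, \tag{1.1}$$

when $F'(x^*)$ has rank $n-m$ with $m\ge1$. Newton's method evaluates $F$ and $F'$ once per iteration. At such a root it loses its quadratic rate. Under the usual second order conditions it converges linearly, with ratio $\frac12$, from a starlike set of starting points [2, 4, 5]. This paper asks how much speed can be recovered without further evaluations.

Tensor methods, due to Schnabel and Frank [15], add to the linear model a low rank term built from earlier iterates. The closest predecessor of our work is their analysis by Feng, Frank and Schnabel [3]. Assume that $m=1$, that $F''$ is Lipschitz continuous, and that $u^TF''(x^*)(v,v)\neq0$ for the left and right null vectors $u,v$. Theorem 5.5 of [3] then gives
$$\|x^{k+3}-x^*\|=O(\|x^k-x^*\|^{3/2}),$$
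and a remark there gives three-step order $2-\epsilon$ for a variant. Those authors leave open both a one-step result and the case $m\ge2$. For the latter they suggest that past Jacobians may be needed.

Other fast methods use more information per iteration. Kelley and Suresh [8] and Kelley [7] combine a Newton step with a second, extrapolated step. Kelley's scheme reaches any Q-order below $\varphi$ with one Jacobian and two function values; Mannel [11, Theorem 2.6] states this for $m=1$ and $F\in C^4$ and enlarges its domain of convergence. Bordering [4] and deflation [10] restore quadratic convergence by using second derivatives. In particular, Lee, Li and Zhi [9] do so for isolated roots of analytic systems with any $m$, under the regularity condition used here. Replacing their second derivative by a difference costs another Jacobian, and a quadratic rate for two Jacobians amounts to order $\sqrt2$ for each. The homotopy method of Karapetyants, Kolmogorov and Zapata [6] uses only first derivatives and needs no second order condition. It is R-superlinear, with unspecified order, for analytic systems with $m=1$.

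We follow the suggestion in [3] and keep one past Jacobian, which turns out to suffice for every $m$. Suppose that $F$ is 2-regular in some null direction (Assumption 3.0), and that the method is given $m$ and a vector outside a set of measure zero. We prove the following.

1. If $F'''$ is Lipschitz continuous, then $\|x^{k+1}-x^*\|=\Theta(\|x^k-x^*\|^{\varphi})$ for all $k\ge1$, from every starting point near $x^*$ (Theorem 4.4). The three-step order is thus $\varphi^3\approx4.24$.
2. If $F''$ is Lipschitz continuous, a variant has any prescribed one-step Q-order $p$ with $\frac32\le p<(1+\sqrt{13})/3$ (Theorem 4.5).
3. For every $\tau>\varphi$, if $m$ and $n-m$ are large enough, no deterministic method with one evaluation of $(F,F')$ per iteration can guarantee an order above $\tau$ (Theorem 5.3).

Under the hypotheses of [3], both inputs can be computed at the starting point, so the second result replaces three steps by one without additional assumptions. These results concern a new tensor method, and do not sharpen the rate of the particular algorithm in [3].

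Section 2 describes the model, and Section 3 gives the assumptions and their first consequences. Section 4 presents and analyzes the algorithm. Section 5 proves the limit on the order, and Section 6 discusses what remains open.

## 2 A tensor model that matches the previous Jacobian

Let $x$ be the current iterate and $x^-$ the previous one. Write
$$J=F'(x),\qquad s=x^--x,\qquad Y=F'(x^-)-J,\qquad c(d)=\frac{s^Td}{s^Ts}.$$
The model analyzed in [3] is $F(x)+Jd+c(d)^2a$, where $a=F(x^-)-F(x)-Js$. We use
$$M(d)=F(x)+Jd+c(d)\,Y\big(d-c(d)s\big)+c(d)^2a_2+c(d)^3a_3, \tag{2.1}$$
with $a_2=3a-Ys$ and $a_3=Ys-2a$. Substitution shows that
$$M(0)=F(x),\quad M'(0)=J,\quad M(s)=F(x^-),\quad M'(s)=F'(x^-). \tag{2.2}$$

Along $s$, the model is the cubic Hermite interpolant of $F$. Schnabel and Chow [14] match past values and derivatives by low rank terms in a similar way for minimization. Related secant approximations of derivative tensors are studied in [18].

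If $F''$ is Lipschitz continuous, then $Y=O(\|s\|)$ and $a_2=O(\|s\|^2)$. Also $a_3=O(\|s\|^3)$, because $a_3$ is twice the error of the trapezoidal rule for $\int_0^1F'(x+ts)s\,dt$. Hence $M$ is a cubic polynomial whose coefficients are bounded uniformly for distinct $x,x^-$ near $x^*$. We write its quadratic part as $\frac12T(d,d)$, with $T$ symmetric.

## 3 Notation and assumptions

Norms are Euclidean or induced by the Euclidean norm. We write $f=\Theta(g)$ if $f=O(g)$ and $g=O(f)$. In the proofs of Sections 3 and 4 we translate so that $x^*=0$.

Let $J_*=F'(x^*)$, $H=F''(x^*)$ and $N=\ker J_*$. Let $P_*$ and $Q_*$ be the orthogonal projectors onto $N$ and $\ker J_*^T$. For a vector $x$, put
$$x_N=P_*x,\qquad x_X=x-x_N,\qquad \bar x=x/\|x\|.$$
A vector $v\in N$ is *regular* if
$$z\mapsto Q_*H(v,z)\ \text{ is injective on } N. \tag{3.1}$$
This is 2-regularity in the direction $v$, as in [5].

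**Assumption 3.0** *$F(x^*)=0$, $F''$ is Lipschitz continuous near $x^*$, $\dim N=m\ge1$, and $N$ contains a regular vector.*

For $m=1$ this is the assumption of [3]. The determinant of the map (3.1), from $N$ to the range of $Q_*$, is a polynomial in $v$. Therefore $P_*b$ is regular for almost every $b\in\mathbb R^n$.

To identify $m$ automatically, and only for that purpose, we use the further condition
$$Q_*H(z,z)\ne0\quad\text{for all } z\in N\setminus\{0\}. \tag{3.2}$$
It follows from Assumption 3.0 when $m=1$.

For $x$ near $x^*$, let $P$ and $Q$ be the orthogonal projectors onto the right and left singular subspaces of $J=F'(x)$ belonging to its $m$ smallest singular values. These values are $O(\|x\|)$, and the others are bounded away from zero. Standard perturbation theory for separated singular subspaces [17] gives
$$JP=QJ,\qquad \|P-P_*\|+\|Q-Q_*\|=O(\|x\|). \tag{3.3}$$

**Lemma 3.1** *Let Assumption 3.0 hold and let $v$ be a regular unit vector. There is $\gamma>0$ such that the following hold for all sufficiently small $r=\|x\|>0$.*

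*(a) $\|F(x)\|+\|JP\|=\Theta(r)$.*

*(b) If $\|\bar x-v\|\le\gamma$, then $J$ is invertible, $\|J^{-1}(I-Q)\|=O(1)$ and $\|J^{-1}Q\|=O(1/r)$.*

*(c) If (3.2) holds, exactly $m$ singular values of $J$ are at most $\|F(x)\|^{1/3}$.*

*Proof.* Since $QJ_*P=(Q-Q_*)J_*(P-P_*)=O(r^2)$, we have
$$JP=QJP=Q_*H(x,P_*\,\cdot\,)+O(r^2). \tag{3.4}$$
From $F(x)=J_*x+O(r^2)$ we get $\|x_X\|=O(\|F(x)\|+r^2)$. Applying (3.4) to $v$ and using (3.1) gives $\|x_N\|=O(\|JP\|+\|x_X\|+r^2)$. These two estimates give the lower bound in (a). The upper bound is clear.

For small $\gamma$, the maps $Q_*H(\bar x,\cdot)$ are uniformly injective on $N$. By (3.3) and (3.4), $\|Jz\|$ is then at least a constant times $r\|z\|$ on the range of $P$. This proves (b).

Finally,
$$Q_*F(x)=\tfrac12Q_*H(x_N,x_N)+O(r\|x_X\|+r^3).$$
Under (3.2) it follows that $r^2=O(\|F(x)\|+r\|x_X\|+r^3)$, and hence $r^2=O(\|F(x)\|)$. So the threshold in (c) tends to zero but is at least a constant times $r^{2/3}$. It therefore separates the two groups of singular values. □

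## 4 Local convergence analysis of the tensor method

### 4.1 Introduction

A singular root is sensitive to errors in the model, so we do not solve $M(d)=0$. Define
$$w(d)=Pd-J^{-1}(I-Q)M'(d)Pd, \tag{4.1}$$
$$\Psi(d)=(I-Q)M(d)+Q\big(2M(d)-M'(d)w(d)\big). \tag{4.2}$$
When $x+d$ is near the root, $w(d)$ is an approximate null vector of $J_*$. We solve $\Psi(d)=0$ approximately. The separate treatment of the two singular subspaces is as in [9]. For $n=1$ and a quadratic model, the solution is Schröder's doubled Newton step [16].

**Algorithm 4.0**

The data are $x^0$, $m$, a vector $b$, and one of the two rules below. Rule A uses $p=\varphi$. Rule B uses a chosen $p$ with $\frac32\le p<(1+\sqrt{13})/3$.

*Start.* At $x^0$ compute $\lambda=\|F(x^0)\|+\|JP\|$, and stop if $\lambda=0$. Otherwise set
$$e=Pb/\|Pb\|,\qquad x^1=x^0+\lambda^{1/(2p)}e,\qquad x^2=x^0+\lambda^{1/2}e.$$

*For $k=2,3,\dots$:*

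1. Form (2.1), (4.1) and (4.2) with $x=x^k$ and $x^-=x^{k-1}$.
2. Starting from $d=0$, perform $d\leftarrow d-J^{-1}\Psi(d)$ five times.
3. Set $t=\|d-c(d)s\|+\|d\|\,\|s\|$ (Rule A), or $t=\|d\|^p$ (Rule B).
4. Set $x^{k+1}=x^k+d-t\,w(d)/\|w(d)\|$. □

An iteration costs one evaluation of $F$ and $F'$, one singular value decomposition, and $O(n^2)$ further operations.

If (3.2) holds, Lemma 3.1(c) supplies $m$. Near a nonsingular root the same test returns zero, and Newton's method can be used. If $m=1$, one may take $e$ to be the last right singular vector of $F'(x^0)$. Indeed, the proofs use only that $e=v+O(\|x^0\|)$ for a fixed regular unit vector $v$, and both unit null vectors are regular.

Step 4 deliberately stops short of the predicted root $x^k+d$. Stopping short to remain where the Jacobian is invertible is an idea of Kelley and Suresh [8]. Here it also makes the root nearly collinear with the last two iterates. The model is very accurate near that line, which is why one past point suffices for every $m$.

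### 4.2 Analysis of a tensor step

Fix a regular unit vector $v$. Put $\iota=0$ if $F'''$ is assumed Lipschitz continuous, and $\iota=1$ otherwise. Let $d^*=-x$ be the step to the root, and define
$$r=\|x\|,\qquad R=\|s\|,\qquad \theta=r+\frac{\|x_X\|}{r},\qquad D=\|d^*-c(d^*)s\|+rR.$$
The first term of $D$ is the distance from the root to the line through $x$ and $x^-$. Also put
$$\rho=D\theta+\iota r^2,\qquad \delta=D^2+\iota r^2R+r\rho .$$

Throughout this subsection Assumption 3.0 holds, $\|x^-\|$ is sufficiently small, and
$$0<r\le\tfrac12\|x^-\|,\qquad \|\bar x-v\|\le\gamma,\qquad \theta\le r^{1/2}. \tag{4.3}$$
All implied constants depend only on $F$ and $v$. Since $r\le R\le1$, the definitions give
$$r^2\le D\le2r,\qquad r^3\le\rho=O(\min\{D,r\theta\}),\qquad r^4\le\delta=O(\rho). \tag{4.4}$$

We first bound the error of the model at the root.

**Lemma 4.1** *The function $E(d)=F(x+d)-M(d)$ satisfies*
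$$E(d^*)=O(D^2+\iota r^2R),\qquad E'(d^*)=O(D),$$
$$E'(d^*)d^*-2E(d^*)=O(r^2D+\iota r^3).$$

*Proof.* By Section 2, $E$ has the smoothness of $F$ with uniform constants. Both $E$ and $E'$ vanish at $0$ and $s$. Write $d^*=\alpha\bar s+y$ with $y\perp s$, so that $|\alpha|\le r$ and $D=\|y\|+rR$.

The function $f(t)=E(t\bar s)$ has double zeros at $0$ and $R$. The interpolation remainder formula gives $f(\alpha)=O(r^2R^2)$ if $\iota=0$, and $f(\alpha)=O(r^2R)$ if $\iota=1$. Linear interpolation of $E'(t\bar s)$ gives $E'(\alpha\bar s)=O(rR)$. Expanding from $\alpha\bar s$ in the direction $y$ proves the first two bounds.

For the third, let $\psi(t)=E(td^*)$. Since $\psi(0)=\psi'(0)=0$, integration by parts gives
$$\psi'(1)-2\psi(1)=\int_0^1t(1-t)\psi'''(t)\,dt.$$
We have $\psi'''=O(r^3)$ almost everywhere, which settles the case $\iota=1$. If $\iota=0$, each component of $f'''$ has a zero in $[0,R]$ by Rolle's theorem. Hence $E'''(0)(\bar s,\bar s,\bar s)=O(R)$, and
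$$\psi'''(t)=O(r^3R+r^2\|y\|+r^4)=O(r^2D).\qquad\square$$

The next lemma shows that the predicted root is accurate, and especially so in the directions orthogonal to $N$.

**Lemma 4.2** *The vector $d$ produced by Step 2, and $w=w(d)$, satisfy*
$$x+d=O(\rho),\qquad (x+d)_X=O(\delta),\qquad w=-x+O(r\theta),\qquad w_X=O(rD).$$

*Proof.* Let $B(d)=M'(d)-J$. Since $(I-Q)JP=0$, we can write
$$w(d)=Pd-q(d),\qquad q(d)=J^{-1}(I-Q)B(d)Pd.$$
By Lemma 3.1(b), $q$ is a polynomial with bounded coefficients. It has no terms of degree below two, and its values lie in the range of $I-P$.

*The residual at $d^*$.* Put $w^*=w(d^*)$. By (3.3), $(I-P)d^*=O(r\theta)$, so $w^*-d^*=O(r\theta)$. Moreover,
$$(I-Q)M'(d^*)w^*=-(I-Q)B(d^*)q(d^*)=O(r^3).$$
As $J_*=M'(d^*)+E'(d^*)$, Lemma 4.1 gives $(I-Q)J_*w^*=O(rD)$. Also $\|QJ_*w^*\|=\|(Q-Q_*)J_*w^*\|=O(r\|J_*w^*\|)$. Therefore
$$J_*w^*=O(rD),\qquad QJ_*w^*=O(r^2D). \tag{4.5}$$
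Using $M(d^*)=-E(d^*)$, we have
$$2M(d^*)-M'(d^*)w^*=\big[E'(d^*)d^*-2E(d^*)\big]+E'(d^*)(w^*-d^*)-J_*w^*.$$
Lemma 4.1, (4.5) and $r\le\theta$ now yield
$$(I-Q)\Psi(d^*)=O(\delta),\qquad Q\Psi(d^*)=O(r\rho). \tag{4.6}$$

*The inner iteration.* We have $2M(d)-M'(d)d=2F(x)+Jd-c(d)^3a_3$ and $QJ(d-w(d))=0$. Hence
$$Q\Psi(d)=Q\big[2F(x)+Jd+T(d,(I-P)d)+C(d)\big],$$
where $C$ is a polynomial with bounded coefficients and no terms of degree below three.

Suppose $d=O(r)$ and let $\Delta=d-d^*$. The error after one more pass is
$$\Delta^+=-J^{-1}\big[\Psi(d^*)+\big(\Psi(d)-\Psi(d^*)-J\Delta\big)\big].$$
The two values of the $T$ term differ by $T(\Delta,(I-P)d^*)+T(d,(I-P)\Delta)$. Thus (4.6), Lemma 3.1(b) and $PJ^{-1}=J^{-1}Q$ give
$$\|(I-P)\Delta^+\|=O(\delta+r\|\Delta\|),$$
$$\|P\Delta^+\|=O\big(\rho+\theta\|\Delta\|+\|(I-P)\Delta\|\big).$$
Initially $\|\Delta\|=r$ and $\|(I-P)\Delta\|=O(r^{3/2})$. By induction, after $j\le5$ passes,
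$$\|(I-P)\Delta\|=O(\delta+r^{(3+j)/2}),\qquad \|\Delta\|=O(\rho+r^{1+j/2}).$$
In particular $d$ remains $O(r)$. For $j=5$, (4.4) reduces these bounds to $O(\delta)$ and $O(\rho)$. Since $\Delta=x+d$ and $\Delta_X=(I-P)\Delta+O(r\|\Delta\|)$, the first two assertions follow.

*The null vector.* We have $w-w^*=P\Delta+O(r\|\Delta\|)$ and $J_*P=O(r)$. By (4.4) and (4.5), $w=d^*+O(r\theta)$ and $J_*w=O(rD+r\rho)=O(rD)$. As $J_*$ is injective on $N^\perp$, this proves the remaining assertions. □

A superscript $+$ denotes a quantity formed from the pair $(x^+,x)$ in place of $(x,x^-)$.

**Lemma 4.3** *For $t>0$, the point $x^+=x+d-tw/\|w\|$ is well defined, and*
$$x^+=t\bar x+O(t\theta+\rho),\qquad x^+_X=O(\delta+tD).$$
*If $0<r^+\le r/2$, then $D^+=O(t\theta+\rho)$.*

*Proof.* By Lemma 4.2, $\|w\|=\Theta(r)$, $\bar w=-\bar x+O(\theta)$ and $\bar w_X=O(D)$. This gives the first two bounds.

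Computing the area of the triangle $0,x,x^+$ in two ways shows that the distance from $0$ to the line through $x$ and $x^+$ is at most
$$\frac{r\,\|x^+-t\bar x\|}{\|x-x^+\|}\le2\|x^+-t\bar x\|.$$
The other term of $D^+$ is $r^+R^+=O(r(t+\rho))=O(t\theta+\rho)$. □

### 4.3 Local convergence of Algorithm 4.0

We now attach the index $k$ to the quantities at $x^k$, and take $v=P_*b/\|P_*b\|$.

By Lemma 3.1(a), $\lambda=\Theta(r_0)$, and by (3.3), $e=v+O(r_0)$. The line through $x^1$ and $x^2$ contains $x^0$, so it passes within $r_0=\Theta(r_2^2)$ of the root. Consequently, as $r_0\to0$,
$$r_1=\Theta(r_0^{1/(2p)}),\qquad \frac{r_2}{r_1^p}\to1,\qquad \theta_2+\|\bar x^2-v\|=O(r_2),\qquad D_2=O(r_2r_1). \tag{4.7}$$

**Theorem 4.4** *Let Assumption 3.0 hold, let $F'''$ be Lipschitz continuous near $x^*$, and let $P_*b$ be regular. There are $K_1,K_2>0$ such that, whenever $0<\|x^0-x^*\|\le K_1$, Algorithm 4.0 with Rule A is well defined, converges to $x^*$, and satisfies*
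$$K_2^{-1}\|x^k-x^*\|^{\varphi}\le\|x^{k+1}-x^*\|\le K_2\|x^k-x^*\|^{\varphi},\qquad k=1,2,\dots$$

*Proof.* Here $\iota=0$, so $\rho=D\theta$ and $\delta=D^2+rD\theta$. Under (4.3), Rule A gives $|t-D|\le2\|d-d^*\|=O(D\theta)$. By Lemma 4.3 there is a constant $C_1\ge1$ such that, near the root,
$$\tfrac12D\le r^+\le2D,\qquad \|\bar x^+-\bar x\|\le C_1\theta,\qquad \theta^+\le C_1(r^++r\theta), \tag{4.8}$$
and such that $D^+\le C_1r^+\theta$ whenever $r^+\le r/2$.

Choose $K\ge3C_1$ larger than the constants in (4.7). We claim that, if $r_0$ is small enough, then for all $k\ge2$,
$$\theta_k\le Kr_k,\qquad r_k\le\frac{r_{k-1}}{2K},\qquad D_k\le K^2r_kr_{k-1},\qquad \|\bar x^k-v\|\le K^2\sum_{j=1}^{k-1}r_j. \tag{4.9}$$
For $k=2$ this follows from (4.7).

Suppose (4.9) holds up to $k$. The sum is at most $2r_1$, so (4.3) holds when $r_1$ is small. Furthermore,
$$D_k\ge\tfrac12r_kr_{k-1}\ge Kr_k^2\ge r_k\theta_k.$$
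Thus (4.8) gives $\theta_{k+1}\le3C_1r_{k+1}\le Kr_{k+1}$ and
$$\tfrac14r_kr_{k-1}\le r_{k+1}\le2K^2r_kr_{k-1}. \tag{4.10}$$
If $r_1\le1/(4K^3)$, then $r_{k+1}\le r_k/(2K)$. It follows that $D_{k+1}\le C_1Kr_{k+1}r_k$. Finally, $\|\bar x^{k+1}-\bar x^k\|\le C_1Kr_k$. This proves (4.9) for $k+1$, and hence convergence.

Let $\ell_k=\ln(r_{k+1}/r_k^\varphi)$. Since $\varphi-1=1/\varphi$, (4.10) says that $\ell_k=-\ell_{k-1}/\varphi+O(1)$. By (4.7), $\ell_1=O(1)$. Hence $\ell_k$ is bounded uniformly in $k$ and $x^0$. □

The second theorem needs only the smoothness assumed in [3].

**Theorem 4.5** *Let Assumption 3.0 hold, let $P_*b$ be regular, and let $\frac32\le p<(1+\sqrt{13})/3$. For every $x^0\ne x^*$ sufficiently close to $x^*$, Algorithm 4.0 with Rule B is well defined, converges to $x^*$, and satisfies*
$$\tfrac12\|x^k-x^*\|^p\le\|x^{k+1}-x^*\|\le2\|x^k-x^*\|^p,\qquad k=1,2,\dots$$

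*Proof.* Take $\iota=1$ and put $\alpha=2-2/p$, which lies in $(\frac12,1)$. Since $3p^2-2p-4<0$, we can choose $\beta$ with $\frac32p-1<\beta<2/p$. Then
$$1<\beta<\min\{p,\,1+\alpha,\,1+1/p\},\qquad p\beta<\alpha+\beta<2,$$
$$p(1+\alpha)=3p-2<\min\{2\beta,\,2+1/p\}.$$
We show inductively, for $k\ge2$, that (4.3) holds and
$$\tfrac12\le r_k/r_{k-1}^p\le2,\qquad \theta_k\le r_k^\alpha,\qquad D_k\le r_k^\beta. \tag{4.11}$$
The case $k=2$ follows from (4.7).

Assume these bounds up to $k$, and write $r=r_k$. Then $\rho=O(r^{\alpha+\beta})$ and $t=r^p(1+o(1))$, where the $o$ terms are uniform as $r\to0$. Lemma 4.3 gives $r^+=r^p(1+o(1))$ and
$$D^+=O(r^{p+\alpha}+r^{\alpha+\beta})=o(r^{p\beta}),$$
$$\|x_X^+\|=O\big(r^{2\beta}+r^{2+1/p}+r^{1+\alpha+\beta}+r^{p+\beta}\big)=o(r^{p(1+\alpha)}).$$
These imply (4.11) for $k+1$.

The same lemma gives $\|\bar x^+-\bar x\|=O(r^\alpha+r^{\alpha+\beta-p})$. Both exponents are positive, and each iteration at least halves $r_k$. So the sum of these changes tends to zero with $r_0$, uniformly in $k$, and (4.3) is preserved. □

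The start moves away from the root, as (4.7) shows. This costs a fixed number of iterations: under either theorem $r_4=\Theta(r_0^{p^2/2})$, and $p^2>2$.

## 5 A limit on the attainable order

### 5.1 Introduction

In this section a *method* is any deterministic rule that chooses $x^{k+1}$ from the data $(x^j,F(x^j),F'(x^j))$, $0\le j\le k$. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last point. We call the evaluation points *queries*.

We construct $F$ while the method runs, changing it only in ways that preserve all earlier answers. This kind of argument is classical in root finding [1], and the use of unexplored orthogonal directions comes from oracle complexity [12]. The additional difficulty here is that every change must preserve a root of rank deficiency $m$.

The notation below is independent of Section 4, and the root is no longer fixed at the origin. Fix integers $\nu\ge4$ and $L\ge1$, and suppose
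$$\min\{m,n-m\}\ge(L+3)^2. \tag{5.1}$$
Let $\|f\|_\nu$ be the largest supremum norm of the derivatives of $f$ of orders $0,\dots,\nu$. We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on $n,\nu,L$. In particular $\|fg\|_\nu\lesssim\|f\|_\nu\|g\|_\nu$.

Write $x=(\xi,\eta)\in\mathbb R^m\times\mathbb R^{n-m}$, and let $(\xi_y,\eta_y)$ denote the parts of a point $y$. Put
$$F_0(x)=(\xi_1^2,\dots,\xi_m^2,\eta).$$
A *configuration* $(G,z,A)$ consists of a smooth map $G$, a point $z$ and an $(n-m)\times m$ matrix $A$ such that
$$G(z)=0,\qquad G'(z)V=0,\qquad\text{where } V=\begin{pmatrix}I\\A\end{pmatrix}.$$
We begin with $(F_0,0,0)$. The changes will have small sum, so that $\|G-F_0\|_\nu$, $\|z\|$ and $\|A\|$ stay below one. The *jet* of a function $f$ is the pair $(f(z),f'(z)V)$.

Queries are handled in blocks of $L$. Suppose that a block starts with root $z_0$, and that all earlier queries are at distance at least $\varepsilon$ from $z_0$, with $\varepsilon$ small. Let $\mathcal B$ be the open ball of radius $\varepsilon/2$ about $z_0$. Choose a smooth $\chi$ that equals one on $\mathcal B$, vanishes for $\|x-z_0\|\ge\varepsilon$, and has $\|\chi\|_\nu\lesssim\varepsilon^{-\nu}$. Put $\Gamma=\varepsilon^{-\nu-2}$.

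A smooth function is *admissible* if it vanishes for $\|x-z_0\|\ge\varepsilon$ and at all queries handled so far. Adding a product of two admissible functions to a component of $G$ changes no earlier answer.

During a block we keep a list of linear forms, initially empty. A function is *thin* if on $\mathcal B$ it is a polynomial in the listed forms.

A *reserve of level* $Z\ge\Gamma^2$ consists of admissible functions $u,h:\mathbb R^n\to\mathbb R$ and $S:\mathbb R^n\to\mathbb R^m$ with the following properties.

**(R1)** The functions $u$, $h$ and $S-\xi$ are thin. The jets of $u,h,S$ are $(1,\mu)$, $(1,0)$ and $(0,I)$, for some row vector $\mu$.

**(R2)** For some $U$ with $Z^{\varphi/2}\le U\le Z$, and $W=Z^\varphi/U$, we have $\|u\|_\nu\lesssim U$ and $\|S\|_\nu\lesssim W$.

**(R3)** One of the following holds:

- (a) $\|h\|_\nu\lesssim Z^{2/\varphi}$.
- (b) $\|h\|_\nu\lesssim Z^\varphi$, and there is a thin admissible $g_0$ with zero jet and $\|g_0\|_\nu\lesssim Z^\varphi$ such that $|g_0(y)|\ge\frac15$ at every exceptional point $y$.

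Here $y$ is called *exceptional* if
$$0<|u(y)|<0.01\qquad\text{and}\qquad |h(y)/u(y)-2|<0.01.$$
Note that $1\le W\le U$, and that $\|h\|_\nu\lesssim Z^\varphi\le U^2$ in both cases of (R3).

Since $u(z)=1$ and $u$ vanishes at the queries, every query is at distance $\gtrsim1/Z$ from $z$. We will show that one query raises the level essentially from $Z$ to $Z^\varphi$. Implied constants may grow at each query. This is harmless because the reserve is rebuilt after $L$ queries.

### 5.2 Analysis of one evaluation

The first lemma gives two ways to verify (R2).

**Lemma 5.1** *Let $u$ be thin and admissible with $u(z)=1$, and let $Z\ge\Gamma^2$. Suppose that either*

*(i) $\|u\|_\nu\lesssim Z^{\varphi/2}$, or*

*(ii) there is an admissible $S$ as in (R1), with $\|u\|_\nu\lesssim U_1$, $\|S\|_\nu\lesssim W_1$, $U_1\le Z$ and $U_1W_1\le Z^\varphi$.*

*After at most $L$ forms are added to the list, there is an admissible $S$ as in (R1) for which (R2) holds.*

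*Proof.* In case (ii) with $U_1\ge Z^{\varphi/2}$, take $U=U_1$. Otherwise (i) holds. Let $\Pi$ project orthogonally onto the span of the vectors $\xi_y-\xi_z$, where $y$ ranges over the queries handled in this block. Set
$$S=\big(\chi(I-\Pi)+u\Pi\big)(\xi-\xi_z).$$
This function is admissible and has jet $(0,I)$. On $\mathcal B$ we have $S-\xi=-\xi_z+(u-1)\Pi(\xi-\xi_z)$, which needs at most $L$ new forms. Finally, $\|S\|_\nu\lesssim\varepsilon^{-\nu}+\|u\|_\nu\lesssim Z^{\varphi/2}$, so we may take $U=W=Z^{\varphi/2}$. □

**Lemma 5.2** *Suppose that fewer than $L$ queries of the block have been handled, that a reserve of level $Z$ exists, and that $y$ is the next query. There is a configuration $(G_+,z_+,A_+)$ such that $G_+-G$ and its derivative vanish at all earlier queries, and*
$$\|G_+-G\|_\nu+\|z_+-z\|+\|A_+-A\|\lesssim\varepsilon^2. \tag{5.2}$$
*With $y$ included among the queries, it has a reserve of level $Z_+=\Gamma^2Z^\varphi$. At most $L+3$ forms are added to the list.*

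*Proof.* By induction within the block, the list has at most $L(L+3)$ members and $\|z-z_0\|\lesssim\varepsilon^2$. In particular, all roots considered lie in $\mathcal B$.

**Case 1: $y$ is exceptional and (R3a) holds.** Leave the configuration unchanged. Put
$$k=\frac{h(y)}{h(y)-u(y)},\qquad k'=1+\frac1{1-u(y)}.$$
Both numbers lie in $(1.99,2.011)$. Define
$$u_+=ku+(1-k)h,\qquad h_+=u_+(1+k-ku),\qquad \tilde u=\frac{u\,(u-u(y))}{1-u(y)}.$$
These functions are thin and admissible, and they also vanish at $y$. Their jets are $(1,k\mu)$, $(1,0)$ and $(1,k'\mu)$. Therefore
$$g_0=\tilde u-\frac{k'}{k}u_+-\Big(1-\frac{k'}k\Big)h_+$$
has zero jet. Because $2/\varphi<\varphi^2/2$ and $1+2/\varphi<\varphi^2$,
$$\|u_+\|_\nu\lesssim Z^{2/\varphi}\le Z_+^{\varphi/2},\qquad \|h_+\|_\nu+\|g_0\|_\nu\lesssim Z^{1+2/\varphi}\le Z_+^\varphi.$$
Lemma 5.1(i) supplies $S_+$.

Suppose $y'$ is exceptional for $(u_+,h_+)$. Then $|k-1-ku(y')|<0.01$, so $0.49<u(y')<0.51$ and $\tilde u(y')>0.23$. Since $|u_+(y')|<0.01$ and $|h_+(y')|<0.0201$, we get $|g_0(y')|\ge\frac15$. Thus (R3b) holds.

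**Case 2: $y$ is not exceptional, or (R3b) holds.**

*Moving the root.* By (5.1), there are unit vectors $\zeta\in\mathbb R^m$ and $\omega\in\mathbb R^{n-m}$ with two properties. First, every listed form vanishes on $V\zeta$ and on $w=(0,\omega)$. Second, for every query $y'$ of the block, including $y$,
$$\zeta^T(\xi_{y'}-\xi_z)=0,\qquad \omega^T\big(\eta_{y'}-\eta_z-A(\xi_{y'}-\xi_z)\big)=0. \tag{5.3}$$
Put $\alpha=\varepsilon^2Z^{-\varphi}$ and $\beta=\varepsilon^2U^{-2}$, so that $\beta\le\alpha\le\varepsilon^2/U$. Set
$$z_+=z+\alpha V\zeta+\beta w,\qquad A_+=A+2\beta\omega\mu.$$
As $\|\mu\|\lesssim U$, both changes are $\lesssim\varepsilon^2$.

From now on, jets refer to $(z_+,A_+)$. Functions that were thin keep their jets, and $S$ has jet $(\alpha\zeta,I)$. Hence $\tilde S=S-\alpha\zeta h$ has jet $(0,I)$, and $\|\tilde S\|_\nu\lesssim W$.

Taylor expansion gives
$$G(z_+)=\beta G'(z)w+O(\alpha^2),\qquad G'(z_+)V_+=2\beta G'(z)w\mu+O(\alpha).$$
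So $p_0=G(z_+)$ and $p_1=G'(z_+)V_+-2p_0\mu$ satisfy $\|p_0\|\lesssim\beta$ and $\|p_1\|\lesssim\alpha$. Define
$$G_+=G-u^2p_0-u\,p_1\tilde S.$$
The jets of $u^2$ and $u\tilde S$ are $(1,2\mu)$ and $(0,I)$. Thus $G_+$ has zero jet, and $(G_+,z_+,A_+)$ is a configuration. Earlier answers are unchanged, and
$$\|G_+-G\|_\nu\lesssim U^2\beta+UW\alpha=2\varepsilon^2.$$

*Correcting values at $y$.* By (5.3), the functions
$$f_1=\frac{\chi\,\zeta^T(\xi-\xi_z)}{\alpha},\qquad f_2=\frac{\chi\,\omega^T\big(\eta-\eta_z-A(\xi-\xi_z)\big)}{\beta}$$
vanish at all queries, including $y$. Add their two linear forms to the list. We have $f_1(z_+)=1$ and $\|f_1\|_\nu\lesssim\Gamma Z^\varphi$. The jet of $f_2$ is $(1,2\mu)$, and $\|f_2\|_\nu\lesssim\Gamma U^2$.

Choose $g$ by the first applicable line of
$$g=\begin{cases}2u-h-f_2,& |h(y)-2u(y)|\ge0.01\,|u(y)|,\\ u^2-f_2,& |u(y)|\ge0.01,\\ g_0,&\text{otherwise.}\end{cases}$$
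In the last line $y$ is exceptional, so (R3b) provides $g_0$. In every line $g$ is thin, has zero jet, vanishes at the earlier queries, and satisfies
$$\|g\|_\nu\lesssim\Gamma U^2,\qquad |u(y)|+|h(y)|\lesssim|g(y)|. \tag{5.4}$$

Set $h_+=h-h(y)g/g(y)$, or $h_+=h$ if $h(y)=0$. Then $h_+(y)=0$, the jet of $h_+$ is $(1,0)$, and
$$\|h_+\|_\nu\lesssim\Gamma Z^2\le Z_+^{2/\varphi}.$$
This gives (R3a).

*The remaining functions.* If $u(y)=0$, take $u_+=u$ and apply Lemma 5.1(i), using $Z\le Z_+^{\varphi/2}$. Otherwise put
$$\kappa=\frac{\|\tilde S(y)\|}{|u(y)|},\qquad S_+=\tilde S-\frac{g}{g(y)}\tilde S(y).$$
Then $S_+(y)=0$, the jet of $S_+$ is $(0,I)$, and $S_+-\xi$ is thin. By (5.4) and $W\le U$,
$$\|S_+\|_\nu\lesssim\Gamma U^2(\kappa+1/U).$$

If $\kappa\le1/U$, take $u_+=f_1$. Lemma 5.1(ii) applies at level $Z_+$ with $U_1=\Gamma Z^\varphi$ and $W_1=\Gamma U$, because $\varphi+1=\varphi^2$ gives
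$$U_1W_1\le\Gamma^2Z^{\varphi+1}\le Z_+^\varphi.$$

If $\kappa>1/U$, add the form $\tilde S(y)^T\xi$ to the list and take
$$u_+=u-u(y)\frac{\tilde S(y)^T\tilde S}{\|\tilde S(y)\|^2}.$$
This function is thin, vanishes at all queries, equals one at $z_+$, and has $\|u_+\|_\nu\lesssim U+W/\kappa$. For $\kappa>W/U$, Lemma 5.1(i) applies. For $\kappa\le W/U$, Lemma 5.1(ii) applies with $U_1=W/\kappa\le Z^\varphi$ and $W_1=\Gamma U^2\kappa$, whose product is at most $\Gamma Z^{\varphi+1}$. □

### 5.3 Optimality of the order $\varphi$

**Theorem 5.3** *Let $\nu\ge4$ be an integer and let $\tau>\varphi$. There is $m_0$ such that the following holds whenever $m\ge m_0$ and $n-m\ge m_0$. For every method there is a $C^\nu$ map $F:\mathbb R^n\to\mathbb R^n$ with a root $x^*$ of rank deficiency $m$, satisfying Assumption 3.0 and (3.2), and there are starting points arbitrarily close to $x^*$ from which*
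$$\|x^k-x^*\|\ge\exp(-\tau^k)\qquad\text{for infinitely many } k. \tag{5.5}$$
*These sequences therefore have neither Q-order nor R-order greater than $\tau$, in the sense of [13].*

*Proof.* Choose $L$ so large that $\Lambda=6(\nu+2)\varphi^L$ satisfies $\Lambda^{1/L}<\tau$. Put $m_0=(L+3)^2$, and fix $\tau_1$ with $\Lambda^{1/L}<\tau_1<\tau$.

*One block.* Take $u=h=\chi$. Lemma 5.1(i) gives a reserve of level $\Gamma^2$. After $L$ applications of Lemma 5.2, the level is
$$\Gamma^{2(1+\varphi+\dots+\varphi^L)}\le\Gamma^{2\varphi^{L+2}}.$$
Since $2\varphi^2<6$, all queries are then at distance at least $\varepsilon^\Lambda$ from the current root, provided $\varepsilon$ is small. The next block can therefore use the radius $\varepsilon^\Lambda$.

*The limit.* Use the radii $\varepsilon_j=\varepsilon_0^{\Lambda^j}$ for $j\ge0$, and answer each query $y$ with $(G_+(y),G_+'(y))$. By (5.2), the configurations converge to a limit $(F,x^*,A^*)$, the maps converging in $\|\cdot\|_\nu$. The total change is $O(\varepsilon_0^2)$. Every answer given is a correct value of $(F,F')$.

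In the limit, $F(x^*)=0$ and $F'(x^*)$ annihilates an $m$-dimensional subspace. For small $\varepsilon_0$ its rank is exactly $n-m$, and $P_*$, $Q_*$ and $F''(x^*)$ are close to their counterparts for $F_0$. The map $F_0$ satisfies (3.2), and its null vector $b$ with $\xi_b=(1,\dots,1)$, $\eta_b=0$ is regular. Both conditions persist under small changes, so $F$ satisfies (3.2) and $P_*b$ is regular.

After block $j$ the root moves by only $O(\varepsilon_{j+1}^2)$. Each query of that block is therefore at least $\varepsilon_{j+1}/2$ from $x^*$. If $y_t$ is the $t$-th query, it follows that
$$\|y_t-x^*\|\ge\exp(-\tau_1^t)\qquad\text{for all large } t. \tag{5.6}$$

*Starting points.* The construction allows arbitrary queries, so we may interleave countably many runs of the method. Assign the time intervals $[j!,(j+1)!)$, $j\ge1$, to the runs so that each run receives infinitely many. When a run is first activated, let its starting point be the current root $z$. These starting points converge to $x^*$.

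At the last time $t$ of interval $j$, the active run queries an iterate of index $k\ge t-j!$. Thus $k/t\to1$ along the intervals assigned to any fixed run. Eventually $\tau^k\ge\tau_1^t$ at these times, and (5.6) gives (5.5). □

## 6 Discussion and conclusions

Theorems 4.4 and 5.3 determine the best order that a deterministic method can guarantee with one evaluation of $(F,F')$ per iteration, uniformly in the dimension and the rank deficiency. At roots that are 2-regular in a null direction, with $F'''$ Lipschitz continuous, that order is $(1+\sqrt5)/2$. One past point attains it. More memory, or any finite amount of further smoothness, does not raise it. The comparison gives both sides the same information, since in Theorem 5.3 the method may be told $m$ and a vector $b$ with $P_*b$ regular.

The limit on the order requires $m$ and $n-m$ to be large. It does not exclude faster methods for a fixed small rank deficiency, and it does not cover methods that take extra function values in each iteration. We have also not shown that the exponent $(1+\sqrt{13})/3$ in Theorem 4.5 is best possible.

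The analysis is local and assumes exact arithmetic. Algorithm 4.0 stores a second Jacobian and computes singular subspaces, so its linear algebra is more expensive than that of the practical method in [3]. We have not tested it numerically. A practical version would need a global strategy and a way to revise its estimate of $m$.
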